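# Stitching Needs Bootstrapping: Depth Lower Bounds for Supervised Offline Goal-conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Many offline goal-conditioned RL (GCRL) methods replace dynamic programming with a few rounds of supervised learning. QHyer, for example, fits a density model of future states and trains a sequence model on its outputs. Its theory assumes deterministic transitions and leaves the stochastic case open. We prove that no method of this kind can guarantee near-optimality in that case. We consider arbitrary pipelines of supervised stages, with at most $T$ model calls on $T$-bit strings per training example, and with every fitted log-density accurate to $\varepsilon$ at every input. Two stages stitch optimally in every deterministic environment. In stochastic environments with horizon $H$ and two actions, **$\Omega(H/\log^2(T/\varepsilon))$ stages are necessary**, so the depth of fitted Q-iteration is optimal up to logarithmic factors. Even if the data cover every policy with polynomial concentrability, $\Omega(\sqrt H/\log(T/\varepsilon))$ stages are necessary. Both bounds are unconditional and place no restriction on relabeling, use of state encodings, or computation. The main tool is a new switching lemma for combination locks in which failure can be undone by luck.

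## 1 Introduction

Offline GCRL requires *stitching*: assembling a good policy from pieces of mediocre trajectories. Dynamic programming does this through a chain of about $H$ regressions, each trained on the output of the previous one. Errors accumulate along the chain, and much recent work tries to shorten it. Decision Transformer (Chen et al., 2021) uses one fit. QHyer (Lei et al., 2026) uses a Monte Carlo density critic followed by a Q-conditioned sequence model. Transitive RL (Park et al., 2026) aims for $O(\log H)$ rounds.

The arguments for QHyer and Transitive RL rely on deterministic dynamics, and Lei et al. pose the stochastic extension as an open problem. Particular methods are known to mistake luck for skill (Paster et al., 2022; Brandfonbrener et al., 2022; Chowdhury et al., 2026). Those counterexamples leave room for a better conditioning token, a longer memory or a different recursion. The underlying question is *how many successive supervised fits stitching requires*.

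We answer it up to logarithmic factors. Our model allows conditioning on whole histories and on exponentially rare events, exact maximization over subgoals, and search in a perfect simulator. With polynomial budget and inverse-polynomial accuracy, we show that (i) two stages suffice under deterministic dynamics, (ii) $\widetilde\Theta(H)$ stages are necessary and sufficient under stochastic dynamics, and (iii) $\widetilde\Omega(\sqrt H)$ stages remain necessary under polynomial all-policy coverage.

The proofs turn a pipeline into a Boolean circuit whose depth is proportional to its number of stages. They build on round lower bounds for interactive proofs by Aiello, Goldwasser and Håstad (1990) and by Gur and Rothblum (2017). Appendix A separates what is borrowed from what is new.

## 2 Background

### 2.1 Offline GCRL

An MDP has horizon $H$, finite state and action spaces, a fixed initial state $s_0$, and a goal $g$. A policy has value $J(\pi)=\Pr_\pi(s_H=g)$, and $J^\star=\max_\pi J(\pi)$. The data are trajectories of a behavior policy $\beta$, which may depend on history.

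Let $d_h^\pi$ be the law of $(s_h,a_h)$. A pair is *logged* at step $h$ if $d_h^\beta(s,a)>0$. We write $J^\star_\beta$ for the best value attainable with logged pairs. All-policy concentrability is
$$C_{\rm all}=\max_{\pi,h,s,a}\ d_h^\pi(s,a)/d_h^\beta(s,a),\qquad 0/0:=0 .$$

### 2.2 Density Estimation as the Learning Primitive

Fix a budget $T$, and encode states, actions and trajectories as $T$-bit strings. A *model* is a conditional distribution $p(y\mid x)$ on such strings. It is an **$\varepsilon$-accurate fit** to a random pair $(X,Y)$ if
$$e^{-\varepsilon}\Pr(Y=y\mid X=x)\ \le\ p(y\mid x)\ \le\ e^{\varepsilon}\Pr(Y=y\mid X=x) \tag{1}$$
for every $y$ and every $x$ of positive probability.

This idealizes the normalized log-densities for which QHyer uses flows. It is much stronger than a small average loss, because it holds however rare $x$ and $y$ are. A lower bound under (1) therefore also applies under any guarantee that (1) implies.

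### 2.3 Supervised Pipelines

A *call* to a model either samples from $p(\cdot\mid x)$ or returns $\ln p(y\mid x)$, for strings chosen by the caller. A *program* tosses at most $T$ fair coins and makes at most $T$ adaptive calls. Its computation is otherwise unrestricted.

**Training.** The model $p_0$ supplies the law of a data trajectory and the true transition kernel. At stage $r=1,\dots,R$, a program with access to $p_0,\dots,p_{r-1}$ generates a training example $(X,Y)$. The learner returns an $\varepsilon$-accurate fit $p_r$. One stage can fit many tasks at once by putting a task index in $X$.

**Inference.** At each step, a program chooses the action. It has access to $p_0,\dots,p_R$, the goal, the history and its own earlier computations.

**What one stage can do.** Means, quantiles and expectiles of bounded labels reduce to binary labels, using bisection on a trial value placed in $X$. One stage also computes an exact maximum $\max_w f(x,w)$ of a finite-precision score. To do so, draw $x$, $w$ and a threshold $u$ uniformly, and set $X=(x,u)$ and $Y=\mathbf 1[f(x,w)\ge u]$. By (1), $p(1\mid x,u)>0$ exactly when the maximum is at least $u$.

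## 3 Pipeline Depth: Two Limits on Supervised Stitching

### 3.1 Limitation 1: Luck Hides the Right Action from Hindsight

**The Leaky Lock.** The states at steps $0,\dots,H-1$ are the nodes of a tree, named by their paths from the root. Each internal node has $N=H^4$ children for each action $a\in\{0,1\}$. Playing $a$ moves to a uniformly random one of those children.

Each internal node has a uniform *key* in $\{0,1\}$. Each non-root node is *lucky* with probability $\eta=H^{-2}$. These choices are independent and are made once, when the MDP is drawn.

The root is *live*. Any other node is live if it is lucky, or if its parent is live and it is reached by the parent's key. The remaining nodes are *dead*. Live leaves move to $g$ and dead leaves move to a sink. Following the keys always reaches $g$.

**Why Hindsight Fails.** Without luck, a successful trajectory displays its keys, so conditioning on success solves the lock. With luck, almost every success in random data comes from a late lucky node. A pipeline can still search for rare patterns involving many trajectories, and a lower bound must exclude all such searches.

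**Main Idea: Luck Can Imitate Every Small Pattern.** Consider a pattern on $t$ leaves caused by a distant live ancestor. The same pattern can be caused by a set of lucky nodes, each with its own long run of irrelevant keys above it. The freedom in those keys outweighs the cost of the luck. Lemma C.2 uses this to show that one stage accounts for only $O(\log^2(T/\varepsilon))$ levels of the tree.

### 3.2 Limitation 2: Coverage Does Not Remove the Need for Depth

The lock has exponentially large $C_{\rm all}$, so its difficulty might be attributed to distribution shift. Our second construction removes that explanation.

**Why an Interactive Proof Is a Well-Covered MDP.** A state consists of a random point $z$ and a claim $c$ about the value of a polynomial at $z$. An action reduces this claim to a claim about the next polynomial, and the goal is reached if the last claim is true. The agent cannot influence $z$, and $c$ takes only $O(H)$ values. Uniformly random behavior therefore covers every policy. Appendix C.4 gives the construction.

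### 3.3 Theoretical Analysis

**Setup.** Below, $c_0>0$ and $H_0$ are absolute constants. We take $H\ge H_0$, $R\ge1$, $0<\varepsilon\le1$ and $T\ge H^3$. The last condition lets a trajectory fit in one string. In both lower bounds $\beta$ is uniform, so $J^\star_\beta=J^\star$. The pipeline may be designed with full knowledge of the construction, and $\hat\pi$ denotes its policy.

**Theorem 3.1 (Near-Linear Depth Is Necessary).** *For every pipeline with*
$$R\ \le\ \frac{c_0H}{\log^2(T/\varepsilon)}$$
*there are a two-action MDP of horizon $H$ and $\varepsilon$-accurate fits such that $J^\star=1$ and $J(\hat\pi)\le 1/10$. Moreover, $\beta$ reaches $g$ with probability at least $1/(2H^2)$ from every state-action pair before the last step. A random leaky lock has these properties with probability at least $0.97$.*

**Theorem 3.2 (Polynomial Depth Is Necessary under Coverage).** *For every pipeline with*
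$$R\ \le\ \frac{c_0\sqrt H}{\log(T/\varepsilon)}$$
*there are an MDP of horizon $H$, with $O(H^3)$ actions and $C_{\rm all}=O(H^6)$, and $\varepsilon$-accurate fits such that $J^\star=1$ and $J(\hat\pi)\le1/10$.*

The following elementary upper bounds show what the same model can achieve.

**Proposition 3.3 (Sufficient Depth).** *Let $\beta$ be arbitrary. Let $T$ be at least a fixed polynomial in $H$, the number of actions and the bit length of a trajectory. The following pipelines use $p_0$ only to sample data trajectories and work for all $\varepsilon$-accurate fits.*

*(a) Under deterministic dynamics, two stages achieve $J(\hat\pi)=J^\star_\beta$ whenever $J^\star_\beta>0$.*

*(b) Under any dynamics, $H+1$ stages achieve $J(\hat\pi)\ge J^\star_\beta-2H(2\varepsilon+2^{-T})$.*

For $T$ and $1/\varepsilon$ sufficiently large polynomials in $H$, the results compare as follows.

| Environment | Stages necessary | Stages sufficient |
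|---|---|---|
| Deterministic | – | $2$ |
| Stochastic | $\Omega(H/\log^2H)$ | $H+1$ |
| Stochastic, polynomial $C_{\rm all}$ | $\Omega(\sqrt H/\log H)$ | $H+1$ |

Appendix C proves all three statements.

## 4 Consequences

**Q: Can QHyer be proved near-optimal under stochastic transitions?**

**A:** Not from inverse-polynomial bounds on its fitting errors. Its critic is stage 1. Its expectile head and action head are both trained on the critic's outputs, so they form stage 2. Theorems 3.1 and 3.2 apply, and they still apply if the Q-token is replaced by any signal computed in polylogarithmically many stages.

**Q: Can a better memory substitute for depth?**

**A:** Not as long as its role is to fit the supervised targets. The input $X$ may already contain the entire history, and (1) puts the fit within $\varepsilon$ of the Bayes-optimal predictor.

**Q: Can divide and conquer be repaired while keeping logarithmic depth?**

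**A:** No. By Section 2.3, a sweep of the transitive update is one stage, even with exact maximization over subgoals. Adding TD targets, hindsight weights or polynomial-size tree search does not change this. Any such method needs $H/\operatorname{polylog}H$ successive sweeps in the worst case.

## 5 Conclusion

Given accurate conditional densities, deterministic stitching takes two supervised fits. Stochastic stitching takes almost one fit per time step, however the training examples are constructed.

**Limitations and future work.** Under polynomial coverage we do not close the gap between $\sqrt H$ and $H$. The lower bounds choose the fitting errors within the tolerance (1), and they do not cover $\varepsilon=0$. The hard MDPs have superpolynomially many states. This is unavoidable in our model, since a program that can read the whole transition table can plan directly. Objectives that couple predictions at different states, such as Bellman-residual minimization or constrained quasimetric learning, are not single supervised stages.

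## A Related Work

**Supervised Stitching.** Liu et al. (2025) prove stitching guarantees for return conditioning, and they reach the in-distribution optimum by increasing the number of relabeling steps. Lei et al. (2026) adapt that analysis to a density critic. Bortkiewicz et al. (2025) find empirically that Monte Carlo methods can stitch in deterministic tasks. Paster et al. (2022), Brandfonbrener et al. (2022) and Chowdhury et al. (2026) exhibit failures of specific rules. Our bounds hold for all pipelines.

**Reductions from RL to Supervised Learning.** Golowich et al. (2024) and Rohatgi and Foster (2025) study which regression oracles suffice for exploration. We study how many oracle calls must occur in sequence. The P-completeness of MDPs (Papadimitriou and Tsitsiklis, 1987) gives conditional evidence that planning is sequential, whereas our bounds need no complexity assumption.

**Interaction and Circuit Depth.** Translating oracle computations into circuits goes back to Furst et al. (1984). The closest antecedent of Theorem 3.1 is the oracle round hierarchy of Aiello et al. (1990). Its games have long messages, which would correspond to exponentially many actions. We obtain an explicit near-linear rate for random instances with two actions.

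Lemma C.2 adapts Razborov's (1995) encoding proof of Håstad's (1986) switching lemma. Random projections appear in Rossman et al. (2015), and Moitra et al. (2020) apply them to broadcast trees. The new ingredient is the use of sparse sets of lucky nodes.

The hard problem behind Theorem 3.2, counting modulo 3 from a low-degree encoding, is due to Gur and Rothblum (2017). The protocol is sum-check (Lund et al., 1992) with Shen's (1992) linearization. We add its realization as an MDP with polynomial concentrability.

## B Notation and Assumptions

### B.1 Notation

Circuits have NOT gates and unbounded fan-in AND and OR gates. Size is the number of gates. A width-$t$ DNF is an OR of *terms*, each an AND of at most $t$ literals.

*Polynomial* means $(T/\varepsilon)^{O(1)}$ with an absolute exponent. A *block* is a circuit of depth $O(1)$ and size $2^{\rm polynomial}$. Every function of polynomially many bits is computed by a block, through its truth table.

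A *terminal family* consists of MDPs $M_b$ that share their first $H-1$ transitions and have uniform $\beta$. At the last step, state $s$ moves to $g$ if $b_s=1$ and to a sink otherwise. Each number $p_0(y\mid x)$ then depends on at most one bit of $b$. We require that trajectories fit in $T$ bits and that positive values of $p_0$ are at least $2^{-T}$. Both of our families satisfy this for large $H$.

### B.2 Cited Results

**Fact B.1 (Stockmeyer, 1983; Ajtai and Ben-Or, 1984).** For each $m\ge2$, a circuit of depth $O(1)$ and size $2^{m^{O(1)}}$ estimates the number of ones among $2^m$ input bits within a factor $e^{\pm1/m}$, on every input.

**Fact B.2 (Razborov, 1987; Smolensky, 1987).** There is an absolute constant $c_1$ with the following property. If a circuit of depth $d\ge1$ and size $S\ge2$, with XOR gates also allowed, decides whether the sum of $n$ bits is divisible by 3, then $(c_1\log S)^d\ge\sqrt n$.

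## C Proofs of Theoretical Results

### C.1 From Pipelines to Circuits

**Lemma C.1.** *Fix a terminal family and a pipeline with $1\le R\le H$ stages. One can choose $\varepsilon$-accurate fits for every $b$, and a circuit $\Gamma$ of depth $O(R)$ and size $2^{\rm polynomial}$, so that*
$$J_{M_b}(\hat\pi)>1/10\ \Rightarrow\ \Gamma(b)=1,\qquad J_{M_b}(\hat\pi)\le1/20\ \Rightarrow\ \Gamma(b)=0 .$$

*Proof.* Put $\delta=\varepsilon/(8T)$.

**First, Approximate Summation.** Let $w_1,\dots,w_n\ge0$, with $\log n$ polynomial. Suppose they are given by integers $k_i=\lfloor\delta^{-1}\ln w_i\rfloor$ of polynomial length, with $-\infty$ for zero. We claim that a block detects whether $\sum_i w_i=0$, and otherwise outputs an integer $k$ with
$$\Big|\delta k-\ln\sum_iw_i\Big|\le4\delta. \tag{2}$$

Compute $k^*=\max_i k_i$ by testing, for each possible value, whether some entry equals it and none exceeds it. If $k^*=-\infty$, the sum is zero. Otherwise let $K=\lceil n/\delta\rceil$ and write each $\lceil Ke^{\delta(k_i-k^*)}\rceil$ in unary. Count the ones by Fact B.1, padding so that $m\ge1/\delta$. Multiply by $e^{\delta k^*}/K$ and round the logarithm to a multiple of $\delta$.

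The floors, the ceilings, the count and the final rounding each change the logarithm by at most $\delta$. For the ceilings, this holds because they add at most $n$ to a total of at least $K$. This proves (2).

**Second, Transcripts.** We maintain the following invariant. For each model already fitted and each $(x,y)$, the circuit has computed a *code word* of polynomial length that determines $p(y\mid x)$. For $p_0$, one bit of $b$ suffices.

A *transcript* of the stage-$r$ program lists its coins, its calls, its sampled answers and its output. There are $2^{O(T^2)}$ transcripts. The probability of a fixed transcript is a function of the code words of its at most $T$ calls. Indeed, these determine both the sampling probabilities and whether the program would behave as listed.

Let $e^{-\alpha_r}$ bound from below all positive values of $p_0,\dots,p_r$. A possible stage-$r$ transcript has probability at least $2^{-T}e^{-T\alpha_{r-1}}$. By (1), we may take $\alpha_0=T$ and $\alpha_r=T\alpha_{r-1}+T+1\le(3T)^{r+1}$. The rounded logarithms therefore have $O(R\log T+\log(1/\delta))$ bits, which is polynomial. A block computes all of them.

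**Third, One Fit.** For each prefix $u$, let $Z(x,u)=\Pr(X=x,\ Y\text{ begins with }u)$. This is a sum of transcript probabilities. By (2), a block computes estimates $\hat Z(x,u)$ within a factor $e^{\pm\varepsilon/(2T)}$. Define
$$p_r(y\mid x)=\prod_{i=1}^{T}\frac{\hat Z(x,y_{\le i})}{\hat Z(x,y_{<i}0)+\hat Z(x,y_{<i}1)},$$
with value zero if any numerator vanishes. If $\Pr(X=x)=0$, use a fixed point mass instead.

This is a normalized distribution. Each factor is within $e^{\pm\varepsilon/T}$ of the true conditional probability, so (1) holds. The code word consists of the $2T$ integers representing the estimates in the denominators. Its length is polynomial uniformly in $r\le H$, which maintains the invariant.

**Finally, the Policy.** The value $J_{M_b}(\hat\pi)$ is a sum over $2^{\rm polynomial}$ transcripts of successful episodes. One more block estimates it as above and compares the estimate with $1/14$. ∎

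### C.2 A Switching Lemma for Leaky Locks

For $t\ge1$, set
$$\ell=\lfloor\log_2t\rfloor+1,\qquad j=\lceil\log_2(1600\,t\ell/\eta)\rceil,\qquad k=j\ell. \tag{3}$$
Consider a finite forest of lock trees of height $k$, with leaves at height 0. Let $\rho$ consist of the random keys of the internal nodes and the luck bits of the non-root nodes. The statuses of the roots are Boolean variables $\xi$, with 1 meaning live. Given $\rho$, the status of each leaf is either a constant or the variable of its root.

**Lemma C.2.** *Let $F$ be a width-$t$ DNF in the leaf statuses, and let $D\ge1$ be an integer. With probability at least $1-100^{-D}$ over $\rho$, the resulting function of $\xi$ has a decision tree of depth less than $D$.*

*Proof.* An edge is *open* if its action equals the parent's key. A node is *attached* if its path from the root is open. A leaf is *free* if it is attached and is dead when its root is dead.

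A set $U$ of nodes is *sparse* if its heights lie in $\{0,j,\dots,(\ell-1)j\}$ and the $j$-th ancestors of its members are distinct. Subsets of sparse sets are sparse. So are unions of sparse sets that lie in disjoint collections of trees.

Let $\sigma$ be a partial assignment to the roots. Call $U$ *admissible* if it is a sparse set of attached nodes in unassigned trees. Let $b(\sigma,U)$ be the vector of leaf statuses when the unassigned roots are dead and the nodes of $U$ are made lucky. Making an attached node lucky, or an unassigned root live, changes only free leaves of that tree.

Call a term *reachable* if some $b(\sigma,U)$ with admissible $U$ satisfies it.

**First, Satisfiable Terms Are Reachable.** Suppose that an extension $\xi$ of $\sigma$ satisfies a term $C$. Let $U_0$ be the set of free leaves of $C$ in unassigned trees whose roots are live under $\xi$.

Start from $U=U_0$. While two members have the same $j$-th ancestor $v$, replace all members below $v$ by $v$. Throughout, each leaf of $U_0$ lies at or below a member of $U$. By induction, a member at height $ij$ has at least $2^i$ leaves of $U_0$ at or below it. Hence $i\le\log_2t<\ell$. The process ends with a sparse set, and its members are attached because they are ancestors of attached leaves.

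All members of $U$ are live under $\xi$. Every leaf that is dead under $\xi$ is therefore dead in $b(\sigma,U)$, so the negative literals of $C$ hold. A positive literal either holds already in $b(\sigma,\emptyset)$ or belongs to $U_0$. In the second case an open path joins it to a member of $U$. Thus $b(\sigma,U)$ satisfies $C$.

**Second, the Decision Tree.** Fix an order on the terms, and start from the empty assignment. At $\sigma$, proceed as follows.

1. If no term is reachable, output 0.
2. Otherwise let $C$ be the first reachable term. Let $B$ be the set of unassigned trees containing a free leaf of $C$.
3. If $B$ is empty, output 1. Otherwise query the roots of $B$, extend $\sigma$, and repeat.

Output 0 is correct by the first step. Output 1 is correct because, when $B$ is empty, the variables of $C$ depend neither on $U$ nor on the remaining roots.

**Third, Markers.** Suppose some branch makes at least $D$ queries, and choose one by a fixed rule. Let $(\sigma_i,C_i,B_i)$ describe its querying rounds. For each round, choose by a fixed rule an inclusion-minimal admissible $U_i$ such that $b(\sigma_i,U_i)$ satisfies $C_i$.

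Removing any $v\in U_i$ changes a variable of $C_i$. This has three consequences.

- The node $v$ lies at or above a free leaf of $C_i$, and hence in a tree of $B_i$.
- The node $v$ is not lucky in $\rho$.
- All proper ancestors of $v$ are dead in the configuration defining $b(\sigma_i,U_i)$. Otherwise the open path would make $v$ live anyway.

The *markers* of round $i$ are the nodes of $U_i$, together with one free leaf of $C_i$ from each tree of $B_i$ that does not meet $U_i$. The ancestors of these additional leaves are also dead. Each queried tree contains a marker, so there are $m\ge D$ markers in all.

Call the $j$ nodes directly above a marker its *stem*. By sparsity the stems are pairwise disjoint. Since markers are attached, every key on a stem points toward its marker.

We record a *description* of the markers in order of rounds. For each marker it gives:

- the position in $C_i$ of a variable at or below it;
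- its height;
- whether it belongs to $U_i$;
- the answer to the query at its root;
- whether it is the last marker of its round.

There are at most $(8t\ell)^m$ descriptions with $m$ markers.

**Fourth, Encoding and Decoding.** Form $\rho'$ from $\rho$ by making all nodes of $\bigcup_iU_i$ lucky and giving arbitrary values to the $jm$ keys on the stems. This produces $2^{jm}$ distinct outcomes, each with $\Pr(\rho')\ge\eta^m\Pr(\rho)$.

We claim that $\rho'$ and the description determine $\rho$. Suppose we have recovered $\sigma_i$ and restored $\rho$ on $B_1,\dots,B_{i-1}$. Compute the leaf statuses with all unassigned roots dead. The keys that are still altered belong to dead nodes, so they have no effect. The result is therefore
$$b(\sigma_i,\ U_i\cup U_{i+1}\cup\cdots).$$

This union is admissible at $\sigma_i$, so the result satisfies no term before $C_i$. It does satisfy $C_i$, because the later sets lie in trees that contain no free leaf of $C_i$. Thus $C_i$ is the first satisfied term.

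The description now identifies the markers of round $i$, and with them $B_i$ and $\sigma_{i+1}$. Reset the luck bits of $U_i$ and point each stem toward its marker. This restores $\rho$ on $B_i$, and the claim follows by induction.

**Finally, Counting.** For a fixed description, different outcomes $\rho$ produce disjoint sets of outcomes $\rho'$. The outcomes $\rho$ with that description therefore have total probability at most $(\eta2^j)^{-m}$. By (3), the failure probability is at most
$$\sum_{m\ge D}\Big(\frac{8t\ell}{\eta2^j}\Big)^m\le\sum_{m\ge D}200^{-m}\le100^{-D}.\qquad∎$$

### C.3 Proof of Theorem 3.1

Leaky locks belong to the terminal family in which $b$ is the vector of leaf statuses. Let $\Gamma$ be the circuit of Lemma C.1, with depth $d=O(R)$ and size $S$. Put $t=\lceil\log_2S\rceil+1$ and define $k$ by (3). Since $t$ and $1/\eta$ are polynomial, $k=O(\log^2(T/\varepsilon))$. For small enough $c_0$, we have $(d+1)k\le H-1$.

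Draw all keys and luck bits. Let $b^1$ and $b^0$ be the resulting leaf vectors for a live root and a dead root.

**First, the Circuit Does Not Depend on the Root.** Reveal the randomness from the leaves upward, $k$ levels at a time. Round $i$ reveals the keys at heights $(i-1)k+1,\dots,ik$ and the luck bits at heights $(i-1)k,\dots,ik-1$. The rounds are independent.

We maintain that, after round $i$, every gate of depth at most $i$ is a decision tree of depth at most $t$ in the statuses at height $ik$. Earlier gates keep this property, because each variable is replaced by a constant or a single variable. A gate of the next depth, or its negation, is an OR of such trees, and hence a width-$t$ DNF. Lemma C.2 with $D=t$ applies to it. The total failure probability over all gates is at most $S\cdot100^{-t}\le0.01$.

After round $d$, the output is itself a width-$t$ DNF. One more round, with $D=1$, makes it constant except with probability $0.01$. Hence $\Gamma(b^1)=\Gamma(b^0)$ with probability at least $0.98$.

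**Second, a Dead Root Has Low Value.** Fix an internal node and an action. By the Chernoff bound, the fraction of lucky children lies in $[\eta/2,2\eta]$ except with probability $2e^{-\eta N/8}=2e^{-H^2/8}$. There are $e^{O(H\log H)}$ such pairs. For large $H$, all these fractions lie in the interval with probability at least $0.99$.

From a dead root, reaching $g$ requires entering a lucky node. On this event, every policy in $M_{b^0}$ therefore has value at most $2\eta H\le1/20$. Thus $\Gamma(b^0)=0$.

**Finally, Combining.** With probability at least $0.97$, both events hold and $\Gamma(b^1)=0$. Then $J(\hat\pi)\le1/10$ in $M_{b^1}$, although following the keys gives value 1. The transition into the leaves lands on a lucky leaf with probability at least $\eta/2$, which proves the statement about $\beta$. ∎

### C.4 Proof of Theorem 3.2

**First, a Chain of Polynomials.** Let $m$ be the largest integer with $M:=m(m+1)/2\le H-1$. For large $H$ we have $m\ge\sqrt H$. Let $q$ be the least power of 4 with $q\ge40H+2$, and let $\omega\in\mathbb F_q$ have order 3.

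Take $n=2^m$ bits $u_v$, indexed by $v\in\{0,1\}^m$. For $0\le i\le m$, let $W_i$ be the multilinear polynomial on $\mathbb F_q^i$ with
$$W_i(v)=\prod_{v'\in\{0,1\}^{m-i}}\omega^{u_{vv'}}\qquad(v\in\{0,1\}^i).$$
Then $W_0=1$ exactly when 3 divides $\sum_vu_v$.

For $i<m$, put $P_i(z)=W_{i+1}(z,0)\,W_{i+1}(z,1)$. Define $L_eP=(1-z_e)P|_{z_e=0}+z_eP|_{z_e=1}$. The polynomial $L_i\cdots L_1P_i$ is multilinear and agrees with $W_i$ on the cube, so it equals $W_i$.

For $i=0,\dots,m-1$ in turn, list
$$L_i\cdots L_1P_i,\quad L_{i-1}\cdots L_1P_i,\quad\dots,\quad P_i,$$
and then append $W_m$. This gives $G_0=W_0,G_1,\dots,G_M=W_m$, all of individual degree at most 2. Consecutive polynomials are related in one of two ways.

- If $G_h=L_eG_{h+1}$, let $z[r]$ be $z$ with coordinate $e$ replaced by $r$, and put $\Phi_h(z,f)=(1-z_e)f(0)+z_ef(1)$.
- If $G_h=P_i$ and $G_{h+1}=W_{i+1}$, let $z[r]=(z,r)$, and put $\Phi_h(z,f)=f(0)f(1)$.

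In both cases $f^*(r)=G_{h+1}(z[r])$ has degree at most 2, and $G_h(z)=\Phi_h(z,f^*)$.

**Second, the MDP.** States are triples $(h,z,c)$ with $c\in\mathbb F_q$. The initial state has $h=0$, empty $z$ and $c=1$. The actions are the $q^3$ univariate polynomials $f$ of degree at most 2.

If $\Phi_h(z,f)\ne c$, the environment replaces $f$ by a constant polynomial for which equality holds. This is $c$ in the first case and $\sqrt c$ in the second, which exists in characteristic 2. The environment then draws $r$ uniformly from $\mathbb F_q\setminus\{0,1\}$ and moves to $(h+1,z[r],f(r))$.

From $(M,z,c)$ it moves to $g$ if $c=W_m(z)$, and to the sink otherwise. Idle steps at the start pad the horizon to $H$. Only the last transition depends on $u$, so these MDPs lie in one terminal family.

**Third, Values.** Call a state *true* if $c=G_h(z)$. Playing $f^*$ from a true state leads to a true state. Hence $J^\star=1$ if $W_0=1$.

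At a false state, the polynomial actually used differs from $f^*$, so the two agree at no more than two points. The next state is true with probability at most $2/(q-2)$. Hence $J^\star\le2H/(q-2)\le1/20$ if $W_0\ne1$.

**Fourth, Coverage.** The law of $z$ at each step does not depend on the policy. Fix a state, a draw $r\notin\{0,1\}$ and a value $c'$. By interpolation, some action satisfies both $\Phi_h(z,f)=c$ and $f(r)=c'$. Under uniform $\beta$, conditionally on all the draws $r$, each next claim therefore has probability at least $q^{-3}$. Each action also has probability $q^{-3}$. Thus $C_{\rm all}\le q^6=O(H^6)$.

**Finally, Counting Modulo 3.** Take the fits and the circuit $\Gamma$ of Lemma C.1. Suppose that $J(\hat\pi)>1/10$ for every $u$ with $W_0=1$. By the third step, $\Gamma$ then outputs 1 exactly when 3 divides $\sum_vu_v$.

Since $\omega^{u_v}=1+(\omega-1)u_v$, each coordinate of $W_m(z)$ in a basis over $\mathbb F_2$ is an affine function of $u$. Each input $\mathbf 1[c=W_m(z)]$ of $\Gamma$ is therefore an AND of possibly negated XORs of bits of $u$. There are at most $q^{m+1}\le2^T$ such inputs.

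We obtain a circuit with XOR gates, of depth $O(R)$ and size $2^{\rm polynomial}$, that decides divisibility by 3. Fact B.2 gives $(T/\varepsilon)^{O(R)}\ge2^{m/2}\ge2^{\sqrt H/2}$. This contradicts the bound on $R$ when $c_0$ is small enough. ∎

### C.5 Proof of Proposition 3.3

In both parts, stage 1 fits the laws of $(s_h,a_h)$ and of $(s_h,a_h,s_{h+1})$ given $h$. By (1), the supports of these fits identify the logged pairs and transitions exactly.

**(a)** Stage 2 draws a uniformly random string. It checks whether the string encodes a step $h$ and a path of logged transitions from some $s_h$ to some $s_H$. If so, it outputs $X=(h,s_h,s_H)$ and $Y=a_h$. Otherwise it outputs a dummy pair.

The policy samples from $p_2(\cdot\mid h,s,g)$. If $g$ is reachable from $s$ by logged transitions, this input has positive probability, and every action in the support keeps $g$ reachable. The policy therefore reaches $g$ whenever $J^\star_\beta>0$.

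**(b)** This is fitted Q-iteration. Put $\hat V_H=\mathbf 1[s=g]$. For $h=H-1,\dots,0$, one stage outputs $X=(s_h,a_h)$ and a bit $Y$ whose mean is within $2^{-T}$ of $\hat V_{h+1}(s_{h+1})$. Let $\hat Q_h$ be the fitted probability that $Y=1$, and let $\hat V_h$ be its maximum over logged actions.

Given $(s_h,a_h)$, the next state follows the transition kernel for every history-dependent $\beta$. Each backup therefore has error at most $\Delta=2\varepsilon+2^{-T}$ on logged pairs. By backward induction, $\hat V_0(s_0)$ is within $H\Delta$ of both $J^\star_\beta$ and the value of the greedy policy. ∎
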